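\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Learning Gaussian Graphical Models without Condition Number Bounds:\\
A Short Proof for Attractive and Walk-Summable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kelner, Koehler, Meka and Moitra proved that attractive and, more generally,
walk-summable Gaussian Graphical Models (GGMs) can be learned in polynomial time
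from logarithmically many samples, however ill-conditioned they are. Their proofs
treat the two classes separately and use electrical networks, supermodularity,
regression test statistics and the small-ball method.

We give one short proof for both classes. In a walk-summable model, the best
predictor of a node of degree $d$ is an average of one-variable predictors whose
mean squared distance from it is at most $d$ times the noise variance. A classical
averaging argument then shows that greedy selection lowers the training error
quickly, and one covariance estimate completes the proof. As a by-product, the
sample bound for greedy selection in walk-summable models with edge strength
$\kappa$ improves from $O((d^2/\kappa^6)\log n)$ to $O((d/\kappa^4)\log n)$.
\end{abstract}

\section{Introduction}
\subsection{Background}

A Gaussian Graphical Model (GGM) on $n$ nodes is a random vector
$X\sim N(0,\Sigma)$ viewed through its precision matrix $\Theta=\Sigma^{-1}$.
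Distinct nodes $i,j$ are neighbors when $\Theta_{ij}\neq0$, and $d$ denotes a bound
on the number of neighbors of a node. Structure learning asks for this graph, given
$m\ll n$ independent samples. Very weak edges cannot be detected, so one assumes that
the model is \emph{$\kappa$-nondegenerate}:
\[
|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}
\qquad\text{whenever }\Theta_{ij}\ne0 .
\]

The standard guarantees for the Lasso, the Graphical Lasso and CLIME
\cite{MB,RWRY,CLL} also require some form of good conditioning, which fails even for
a Gaussian random walk. Misra, Vuffray and Lokhov \cite{MVL} showed that
$O((d/\kappa^2)\log n)$ samples suffice with no such requirement, but their algorithm
takes time $n^{O(d)}$. Recent work still lists a polynomial-time version as an open
problem \cite{SWMM}.

Kelner, Koehler, Meka and Moitra \cite{KKMM} obtained polynomial time and logarithmic
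sample complexity for two large classes. A model is \emph{attractive} if
$\Theta_{ij}\le0$ for all $i\ne j$. It is \emph{walk-summable} \cite{MJW} if $\Theta$
stays positive definite when each off-diagonal entry is replaced by $-|\Theta_{ij}|$.
In particular, attractive models are walk-summable.

Their analysis begins by lifting the model to an electrical network and bounding
effective resistances. For attractive models it then combines supermodularity of the
conditional variance with estimates for the test statistic of each greedy step. For
walk-summable models supermodularity fails, and their best bound comes from a second,
$\ell_1$-constrained estimator, analyzed by Mendelson's small-ball method
\cite{Men}. We know of no other proof of these results. Is there one elementary
argument behind all of them?

\subsection{Our Results}

We show that there is. All three guarantees below are from \cite{KKMM}, and we prove
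all three for the greedy algorithm of that paper, \textsc{GreedyAndPrune}.

\subsubsection*{Attractive GGMs}

\begin{theorem}[Informal version of Theorem~\ref{thm:structure}(b); Theorem 1 of \cite{KKMM}]
\label{thm:inf-attractive}
The graph of a $\kappa$-nondegenerate attractive GGM can be recovered in polynomial
time, with high probability, from $O((d/\kappa^2)\log(2/\kappa)\log n)$ samples.
\end{theorem}

\subsubsection*{Walk-Summable GGMs}

\begin{theorem}[Informal version of Theorem~\ref{thm:structure}(a); Theorem 3 of \cite{KKMM}]
\label{thm:inf-ws}
The graph of a $\kappa$-nondegenerate walk-summable GGM can be recovered in polynomial
time, with high probability, from $O((d/\kappa^4)\log n)$ samples.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:regression}; Theorem 4 of \cite{KKMM}]
\label{thm:inf-reg}
Let $Y=w\cdot X+\xi$, where $w$ is $d$-sparse, $\xi\sim N(0,\sigma^2)$ is independent
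of $X$, and $(X,Y)$ is a walk-summable GGM. From $m\gtrsim d\log n$ samples one can
compute in polynomial time a vector $\hat w$ that, with high probability, satisfies
$\E[(w\cdot X-\hat w\cdot X)^2]=O(\sigma^2\sqrt{d\log(n)/m})$.
\end{theorem}

The proof has three steps. Fix a node $i$, let $F$ be the conditional mean of $X_i$
given the other variables, and let $\sigma^2$ be the conditional variance.
\begin{enumerate}
\item The form $x^T\Theta x$ is a sum of squares in two variables each. The squares
containing $x_i$ express $F$ as an average of one-variable predictors, at mean squared
distance at most $d\sigma^2$ from $F$.
\item A greedy step does at least as well as moving toward a random one of these
predictors. So after $t$ steps the training error exceeds that of $F$ by
$O(d\sigma^2/t)$. In attractive models a better average is available, and the same
inequality gives geometric decay.
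\item On a small set that misses a neighbor, the training error exceeds that of $F$ by
at least $\kappa^2\sigma^2/2$. On a small set containing all the neighbors, the two are
nearly equal. This gap settles both selection and pruning.
\end{enumerate}

In \cite{KKMM}, the bounds of Theorems~\ref{thm:inf-ws} and~\ref{thm:inf-reg} are
attained by the $\ell_1$-based algorithms \textsc{HybridMB} and \textsc{WS-Regression},
while \textsc{GreedyAndPrune} is shown to succeed with $O((d^2/\kappa^6)\log n)$
samples. Our proof makes the $\ell_1$ step unnecessary. For readers interested in those
two algorithms themselves, Appendix~\ref{app:hybrid} derives their guarantees from the
same tools. We do not treat the $O(n^{d+1})$-time exhaustive search of
\cite[Theorem~2]{KKMM}.

\subsection{Further Discussion}

The ingredients are old. The sum of squares in the first step is the equivalence of
walk-summability with pairwise normalizability \cite{MJW}, or of scaled diagonal
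dominance with factor width two \cite{BCPT}; see also \cite{RTT}. The variance bound
that we read off from each square is essentially the bound
$\Var(X_i\mid X_j)\le1/|\Theta_{ij}|$, which \cite{KKMM} prove electrically for
diagonally dominant $\Theta$.

The second step is the greedy form of Maurey's argument \cite{Pis}, due to Jones
\cite{Jon} and Barron \cite{Bar}. It was applied to training error by Lee, Bartlett and
Williamson \cite{LBW} and by Barron, Cohen, Dahmen and DeVore \cite{BCDD}. Our
Lemmas~\ref{lem:step} and~\ref{lem:rate} follow the computation in
\cite[Theorem~2.4]{BCDD}. Geometric rates under eigenvalue or submodularity hypotheses
appear in \cite{SSZ,DK}. A $1/t$ rate for greedy selection also appears in \cite{KKMM},
where its relation to the Frank--Wolfe method is pointed out.

Two changes account for the savings. First, we measure how far the one-variable
predictors are from $F$, and never how large they are. Their variances may be enormous,
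but they do not enter the argument, so no preliminary conditioning step or $\ell_1$
bound is needed. Second, we follow the training error, whereas \cite{KKMM} follow the
true conditional variance. We therefore never have to show that an individual greedy
choice is good for the population.

\section{Preliminaries}

Throughout, $n\ge2$, $1\le d\le n$, $0<\kappa\le1$ and $0<\delta<1/2$. The mean is taken
to be zero, since an unknown mean can be removed by subtracting samples in pairs.

\paragraph{Notation.}
A \emph{linear form} is a variable $f=u\cdot X$ with $u\in\R^n$. We write
$\langle f,g\rangle=\E[fg]$, and $\langle f,g\rangle_m$ for the average of $fg$ over the
$m$ samples. The corresponding (semi)norms are $\|f\|$ and $\|f\|_m$. If $u$ was fitted
to the data, it is held fixed when $\|f\|$ is computed.

We work with one node $i$ at a time. Its set of neighbors is $N$, with $|N|\le d$, and
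$S$ always denotes a subset of $[n]\setminus\{i\}$. Put
\[
\sigma^2=\frac1{\Theta_{ii}},\qquad w_k=-\frac{\Theta_{ik}}{\Theta_{ii}},\qquad
F=\sum_{k\in N}w_kX_k,\qquad \xi=X_i-F .
\]
Since $\xi=\sigma^2(\Theta X)_i$, we have $\|\xi\|=\sigma$ and
$\langle\xi,X_k\rangle=0$ for $k\ne i$. Let $\hat F_S$ minimize $\|X_i-f\|_m$ over linear
forms $f$ in $X_S=(X_k)_{k\in S}$, and write $\hVar(X_i\mid X_S)=\|X_i-\hat F_S\|_m^2$.

\begin{fact}\label{fact:dual}
$\|u\cdot X\|^2=\max_{x\ne0}\,(u\cdot x)^2/x^T\Theta x$. In particular,
$\|u\cdot X\|^2\ge u_k^2/\Theta_{kk}$ for every $k$.
\end{fact}
\begin{proof}
By Cauchy--Schwarz, $(u\cdot x)^2\le(u^T\Sigma u)(x^T\Theta x)$, with equality at
$x=\Sigma u$.
\end{proof}

\begin{fact}\label{fact:positive}
If $M\succ0$ has nonpositive off-diagonal entries, then $M^{-1}$ has nonnegative entries.
\end{fact}
\begin{proof}
For $b\ge0$, the vector $M^{-1}b$ is the unique minimizer of $x^TMx-2b\cdot x$. Taking
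absolute values of the coordinates of $x$ cannot increase this function, so
$M^{-1}b\ge0$.
\end{proof}

\section{Structural results}
\subsection{Background: Walk-summable forms are sums of squares}

Write $\Theta=D-A$, where $D$ is the diagonal part, and let $\bar A_{jk}=|A_{jk}|$. If
the model is walk-summable, there is a vector $v$ with
\begin{equation}\label{eq:v}
v>0\quad\text{and}\quad b:=(D-\bar A)v\ge0\quad\text{entrywise.}
\end{equation}
Indeed, $v=(D-\bar A)^{-1}\mathbf 1$ is nonnegative by Fact~\ref{fact:positive}, and is
then positive because $Dv=\bar Av+\mathbf 1$. This is our only use of walk-summability.
The matrix $\Theta$ is called \emph{symmetric diagonally dominant} (SDD) if
\eqref{eq:v} holds with $v=\mathbf 1$, so everything stated below for walk-summable
models holds for SDD models too.

For $v$ and $b$ as in \eqref{eq:v},
\begin{equation}\label{eq:sos}
x^T\Theta x=\sum_j\frac{b_j}{v_j}\,x_j^2
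+\sum_{j<k}\frac{|A_{jk}|}{v_jv_k}\bigl(v_kx_j-\sgn(A_{jk})\,v_jx_k\bigr)^2 .
\end{equation}
To check this, note that on the right $x_jx_k$ has coefficient $-2A_{jk}$ and $x_j^2$ has
coefficient $(b+\bar Av)_j/v_j=\Theta_{jj}$.

\subsection{The best predictor is an average of simple predictors}

\begin{defn}
An \emph{$S$-mixture} is an expression of $F$ as a convex combination $\sum_kp_kG_k$, in
which each $G_k$ is a linear form in $X_S$ and at most one further variable other than
$X_i$. Its \emph{spread} is $\sum_kp_k\|G_k-F\|^2$.
\end{defn}

An $\emptyset$-mixture is an $S$-mixture for every $S$. The next lemma is the reason that
no condition number appears.

\begin{lemma}\label{lem:ws}
In a walk-summable GGM there is an $\emptyset$-mixture of spread at most $d\sigma^2$.
\end{lemma}
\begin{proof}
The terms of \eqref{eq:sos} that contain $x_i$ are $c_0x_i^2$ and $c_k(x_i-a_kx_k)^2$ for
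$k\in N$, where
\[
c_0=b_i/v_i,\qquad c_k=|A_{ik}|\,v_k/v_i,\qquad a_k=\sgn(A_{ik})\,v_i/v_k .
\]
Set $G_0=0$ and $G_k=a_kX_k$, with weights $p_k=\sigma^2c_k$ for $k\in N\cup\{0\}$. The
$c_k$ add up to $\Theta_{ii}$ and $c_ka_k=-\Theta_{ik}$, so $\sum_kp_k=1$ and
$\sum_kp_kG_k=F$. Each term of \eqref{eq:sos} is at most $x^T\Theta x$, so
Fact~\ref{fact:dual} gives $c_k\|X_i-G_k\|^2\le1$. Since $\xi$ is orthogonal to $F-G_k$,
\[
\sum_kp_k\|G_k-F\|^2=\sum_kp_k\|X_i-G_k\|^2-\sigma^2\le(d+1)\sigma^2-\sigma^2. \qedhere
\]
\end{proof}

In an attractive model, the spread can be made to shrink as the fit improves.

\begin{lemma}\label{lem:attractive}
In an attractive GGM, if $N\not\subseteq S$, there is an $S$-mixture of spread at most
$d\,\|F-\E[F\mid X_S]\|^2$.
\end{lemma}
\begin{proof}
Let $Z_k=X_k-\E[X_k\mid X_S]$. The covariance matrix of $(Z_k)_{k\notin S}$ is the inverse
of the principal submatrix of $\Theta$ on $[n]\setminus S$, so
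$\langle Z_k,Z_l\rangle\ge0$ by Fact~\ref{fact:positive}. Let $r=|N\setminus S|$ and
$Z=F-\E[F\mid X_S]=\sum_{k\in N\setminus S}w_kZ_k$. For $k\in N\setminus S$, take
$p_k=1/r$ and $G_k=\E[F\mid X_S]+rw_kZ_k$. This is an $S$-mixture with spread
$r\sum_kw_k^2\|Z_k\|^2-\|Z\|^2$. All $w_k$ are nonnegative, so
$\sum_kw_k^2\|Z_k\|^2\le\|Z\|^2$, and the spread is at most $d\|Z\|^2$.
\end{proof}

\section{Comparing training error with prediction error}
\subsection{Background: Covariance estimation}

Our only probabilistic input is a textbook bound.

\begin{fact}[{\cite[Theorem 4.6.1]{Ver}}]\label{fact:wishart}
There is an absolute constant $C$ such that for $\epsilon,\eta\in(0,1)$ and
$m\ge C(k+\log(2/\eta))/\epsilon^2$, independent vectors $g_1,\dots,g_m\sim N(0,I_k)$
satisfy $\|\frac1m\sum_ag_ag_a^T-I_k\|_{\mathrm{op}}\le\epsilon$ with probability at least
$1-\eta$.
\end{fact}

Call the sample \emph{$(T,\epsilon)$-accurate} if, for every node $i$ and every $S$ with
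$|S|\le T$,
\[
|\langle f,g\rangle_m-\langle f,g\rangle|\le\epsilon\|f\|\|g\|
\qquad\text{for all }f,g\in\mathrm{span}(X_S,F,\xi).
\]
There are at most $n^{T+1}$ such spaces, each of dimension at most $T+2$. Apply
Fact~\ref{fact:wishart} to an orthonormal basis of each and take a union bound. For
$T\ge1$ and an absolute constant $C_0\ge1$, the sample is then $(T,\epsilon)$-accurate with
probability at least $1-\delta$ whenever
\begin{equation}\label{eq:m}
m\ge C_0\,(T\log n+\log(1/\delta))/\epsilon^2 .
\end{equation}

\subsection{Excess training error}

The quantity that we track is
\[
\cE(S):=\hVar(X_i\mid X_S)-\|\xi\|_m^2 ,
\]
the training error of $\hat F_S$ minus that of $F$. It controls the error
$h_S:=F-\hat F_S$.

\begin{lemma}\label{lem:excess}
Suppose the sample is $(T,\epsilon)$-accurate with $\epsilon\le1/4$, and $|S|\le T$. Then
$\cE(S)\ge-2\epsilon^2\sigma^2$. If $\|h_S\|\ge8\epsilon\sigma$, then
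$\cE(S)\ge\|h_S\|^2/2$.
\end{lemma}
\begin{proof}
We have $X_i-\hat F_S=\xi+h_S$ and $\langle h_S,\xi\rangle=0$. Both claims therefore
follow from
\[
\cE(S)=\|h_S\|_m^2+2\langle h_S,\xi\rangle_m
\ge\tfrac34\|h_S\|^2-2\epsilon\sigma\|h_S\| . \qedhere
\]
\end{proof}

\section{Regression and structure learning by greedy selection}

We use the following algorithm from \cite{KKMM}.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\vspace{.1cm}
Algorithm \textsc{GreedyAndPrune}$(i,\nu,T)$:
\begin{enumerate}
\item Start from $S_0=\emptyset$. For $t=1,\dots,T$, let $S_t=S_{t-1}\cup\{j\}$, where
$j\ne i$ minimizes $\hVar(X_i\mid X_{S_{t-1}\cup\{j\}})$.
\item Put $S=S_T$ and $\hat\sigma^2=\hVar(X_i\mid X_{S_T})$.
\item For each $j\in S_T$ in turn, delete $j$ from $S$ if
$\hVar(X_i\mid X_{S\setminus\{j\}})-\hVar(X_i\mid X_S)<\nu\hat\sigma^2$.
\item Output $S$.
\end{enumerate}
\vspace{.1cm}
\end{minipage}}
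\end{center}

Forming the empirical covariance matrix takes $O(mn^2)$ operations. After that, a greedy
step takes $O(nT^2)$ and pruning takes $O(nT^3)$. The total over all nodes is
$O(mn^2+T^3n^2)$.

\subsection{Progress of greedy selection}

In this subsection the sample is assumed to be $(T,1/4)$-accurate, and $1\le t\le T$.

\begin{lemma}\label{lem:step}
If there is an $S_{t-1}$-mixture of spread at most $B$, then for every $\theta\in[0,1]$,
\[
\cE(S_t)\le(1-\theta)\,\cE(S_{t-1})+\tfrac54\theta^2B .
\]
\end{lemma}
\begin{proof}
The predictor $(1-\theta)\hat F_{S_{t-1}}+\theta G_k$ uses at most one new variable, so its
training error is at least $\hVar(X_i\mid X_{S_t})$. Its residual is $f+\theta(F-G_k)$,
where $f=(1-\theta)(X_i-\hat F_{S_{t-1}})+\theta\xi$. Average over $k$ with weights $p_k$.
The cross term vanishes because $\sum_kp_k(F-G_k)=0$, so
\[
\hVar(X_i\mid X_{S_t})\le\|f\|_m^2+\theta^2\sum_kp_k\|F-G_k\|_m^2 .
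\]
By accuracy, the last sum is at most $\frac54B$. By convexity,
$\|f\|_m^2\le(1-\theta)\hVar(X_i\mid X_{S_{t-1}})+\theta\|\xi\|_m^2$. Now subtract
$\|\xi\|_m^2$.
\end{proof}

\begin{lemma}\label{lem:rate}
In a walk-summable GGM, $\cE(S_t)\le5d\sigma^2/(t+1)$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:ws} and~\ref{lem:step} with $\theta=2/(t+1)$ give
\[
\cE(S_t)\le\frac{t-1}{t+1}\,\cE(S_{t-1})+\frac{5d\sigma^2}{(t+1)^2}.
\]
At $t=1$ the first term is zero, however large $\cE(\emptyset)$ is. The claim follows by
induction, since $\frac{t-1}{t}+\frac1{t+1}\le1$.
\end{proof}

\subsection{Sparse regression}

The next theorem needs neither nondegeneracy nor a bound on the degrees of other nodes.

\begin{theorem}\label{thm:regression}
Let $i$ be a node of degree at most $d$ in a walk-summable GGM. Put $L=\log(n/\delta)$ and
$C_1=16C_0$. Suppose $m\ge C_1L$, and run
$T=\lfloor\min\{\sqrt{dm/L},\,m/(C_1L)\}\rfloor$ greedy steps. With probability at least
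$1-\delta$,
\[
\|F-\hat F_{S_T}\|^2=O\Bigl(\sigma^2\sqrt{dL/m}+\sigma^2dL/m\Bigr).
\]
If $m\ge49C_1dL$, the bound is $O(\sigma^2\sqrt{dL/m})$, and on the same event
$\sigma^2/2\le\hat\sigma^2\le2\sigma^2$.
\end{theorem}
\begin{proof}
Let $\epsilon^2=C_0TL/m\le1/16$. By \eqref{eq:m}, the sample is $(T,\epsilon)$-accurate with
probability at least $1-\delta$. Lemmas~\ref{lem:excess} and~\ref{lem:rate} then give
\[
\|h_{S_T}\|^2\le\max\{64\epsilon^2\sigma^2,\ 2\cE(S_T)\}
\le\sigma^2\max\Bigl\{\frac{64C_0TL}{m},\ \frac{10d}{T+1}\Bigr\},
\]
which is the stated bound. If $m\ge49C_1dL$, then $T\ge7d$, so
$\hat\sigma^2=\|\xi\|_m^2+\cE(S_T)\le(\frac54+\frac57)\sigma^2$. Finally,
$\hat\sigma^2=\|\xi+h_{S_T}\|_m^2\ge\frac34\sigma^2$.
\end{proof}

\begin{remark}[The range of $m$]\label{rmk:range}
Theorem~16 of \cite{KKMM} is stated for all $m=\Omega(L)$, without the term $\sigma^2dL/m$.
That term is present in the risk bound which its proof invokes \cite[Theorem~14]{KKMM}, and
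it can be absorbed only when $m=\Omega(dL)$. Appendix~\ref{app:example} shows that no linear
predictor achieves the shorter bound when $m=\Theta(L)$. The structure learning results of
\cite{KKMM} use only $m=\Omega(dL)$ and are not affected.
\end{remark}

\subsection{Structure learning}

\begin{theorem}\label{thm:structure}
Consider a $\kappa$-nondegenerate GGM of maximum degree at most $d$, and let
$\kappa^2/8\le\nu\le\kappa^2/4$. Suppose that either
\begin{enumerate}
\item[(a)] the model is walk-summable and $T\ge10d/\kappa^2$, or
\item[(b)] the model is attractive and $T\ge10d\log(4/\kappa^2)$.
\end{enumerate}
If $m\ge64C_0(T\log n+\log(1/\delta))/\kappa^2$, then with probability at least $1-\delta$,
\textsc{GreedyAndPrune}$(i,\nu,T)$ outputs the neighborhood of $i$ for all nodes $i$
simultaneously.
\end{theorem}

Part (b) includes the parameters $\nu=\kappa^2/\sqrt{32}$ and $T=64d\log(4/\kappa^2)+1$ of
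\cite[Theorem~7]{KKMM}.

\begin{proof}
By \eqref{eq:m}, we may assume that the sample is $(T,\epsilon)$-accurate with
$\epsilon=\kappa/8$. Fix $i$.

\emph{The gap.} Let $|S|\le T$. If $S$ misses a neighbor $k$, then $X_k$ has coefficient
$w_k$ in $h_S$, and Fact~\ref{fact:dual} gives
$\|h_S\|^2\ge w_k^2/\Theta_{kk}\ge\kappa^2\sigma^2=(8\epsilon\sigma)^2$. If $N\subseteq S$,
then $F$ is a linear form in $X_S$, so $\cE(S)\le0$. By Lemma~\ref{lem:excess},
\begin{align}
N\not\subseteq S&\quad\Longrightarrow\quad
\cE(S)\ge\|h_S\|^2/2\ge\kappa^2\sigma^2/2,\label{eq:miss}\\
N\subseteq S&\quad\Longrightarrow\quad
-\kappa^2\sigma^2/32\le\cE(S)\le0.\label{eq:contain}
\end{align}

\emph{Selection.} Suppose that $N\not\subseteq S_T$. In case (a), Lemma~\ref{lem:rate} gives
$\cE(S_T)<\kappa^2\sigma^2/2$, contradicting \eqref{eq:miss}. In case (b), every $S_t$ misses
a neighbor. Since $\|F-\E[F\mid X_S]\|\le\|h_S\|$, Lemma~\ref{lem:attractive} and
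\eqref{eq:miss} provide an $S_{t-1}$-mixture of spread at most $2d\,\cE(S_{t-1})$.
Lemma~\ref{lem:step} with $\theta=1/(5d)$ now gives
$\cE(S_t)\le(1-\frac1{10d})\,\cE(S_{t-1})$. By Lemma~\ref{lem:rate} we have
$\cE(S_{5d})\le\sigma^2$, so
\[
\cE(S_T)\le\sigma^2e^{-(T-5d)/(10d)}\le\sqrt e\,\kappa^2\sigma^2/4<\kappa^2\sigma^2/2 .
\]
This again contradicts \eqref{eq:miss}. Hence $N\subseteq S_T$ in both cases.

\emph{Pruning.} By accuracy and \eqref{eq:contain},
$\frac78\sigma^2\le\|\xi+h_{S_T}\|_m^2=\hat\sigma^2\le\|\xi\|_m^2\le\frac98\sigma^2$. So the
threshold $\nu\hat\sigma^2$ lies strictly between $\kappa^2\sigma^2/32$ and
$\kappa^2\sigma^2/2$. The algorithm compares it with $\cE(S\setminus\{j\})-\cE(S)$. While
$N\subseteq S$, this difference is at least $\kappa^2\sigma^2/2$ for $j\in N$ and at most
$\kappa^2\sigma^2/32$ for $j\notin N$, by \eqref{eq:miss} and \eqref{eq:contain}. Thus every
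neighbor is kept and every other node is deleted.
\end{proof}

This completes the proofs of Theorems~\ref{thm:inf-attractive}--\ref{thm:inf-reg}. They do
not depend on the appendices.

\appendix

\section{The hybrid $\ell_1$ algorithms}\label{app:hybrid}

Algorithm \textsc{WS-Regression} of \cite{KKMM} uses three independent samples of size $m$. On
the first, it chooses $j\ne i$ to minimize $V=\hVar(X_i\mid X_j)$ and sets
$\omega_k^2=\hVar(X_k\mid X_j)$. It then lets $s^2$ increase along a geometric grid of ratio
$e$ with $O(\log(2d))$ points, the first at most $V/(8d)$ and the last at least $eV$. For each
$s$, it fits $\hat F=\sum_{k\ne i}u_kX_k$ by least squares on the second sample, subject to
\begin{equation}\label{eq:ball}
\sum_{k\ne i,j}\omega_k|u_k|\le\sqrt{2d}\,s ,
\end{equation}
and computes the mean squared residual $\hat\sigma_i^2$ on the third. It returns $\hat F$ and
$\hat\sigma_i^2$ once $s^2\ge\gamma^2\hat\sigma_i^2$ or the grid ends. Algorithm
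\textsc{HybridMB} runs this at every node. It reports the edge $\{i,k\}$ if the test
$u_k^2\hat\sigma_k^2/\hat\sigma_i^2\ge\kappa^2/8$ is passed at $i$ and the corresponding test is
passed at $k$.

\begin{theorem}
Let $2\le\gamma^2\le4$ and $L=\log(n/\delta)$, and let $C$ be a large absolute constant. In a
walk-summable GGM, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $i$ has degree at most $d$ and $m\ge CdL$, then \textsc{WS-Regression} gives
$\|F-\hat F\|^2=O(\sigma^2\sqrt{dL/m})$ and $\sigma^2/2\le\hat\sigma_i^2\le2\sigma^2$.
\item[(b)] If the model is $\kappa$-nondegenerate, all degrees are at most $d$, and
$m\ge CdL/\kappa^4$, then \textsc{HybridMB} outputs the graph.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $h=F-\hat F$. By \eqref{eq:m}, we may assume that the first sample is $(2,1/8)$-accurate,
and that the second is both $(2,\epsilon)$-accurate and $(T+1,1/4)$-accurate, with
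$\epsilon=O(\sqrt{L/m})$ and $T=\Omega(m/L)$. By Fact~\ref{fact:wishart} in dimension one, we may
also assume that $\hat\sigma_i^2/(\sigma^2+\|h\|^2)\in[\frac78,\frac98]$ at every grid point.

\emph{Feasibility.} Work on the first sample, with the mixture of Lemma~\ref{lem:ws} and
$G=\hat F_{\{j\}}$. We have
$\frac78\sigma^2\le V\le\sum_kp_k\|X_i-G_k\|_m^2\le\frac98(d+1)\sigma^2$, and hence
$\|F-G\|^2\le\frac87V-\sigma^2\le\frac{11}7d\sigma^2$. Since $p_kG_k=w_kX_k$, we have
$\omega_k|w_k|\le p_k\|G_k-G\|_m$ for $k\in N$. Therefore
\[
\Bigl(\sum_{k\in N}\omega_k|w_k|\Bigr)^2\le\sum_kp_k\|G_k-G\|_m^2
=\sum_kp_k\|G_k-F\|_m^2+\|F-G\|_m^2\le3d\sigma^2 .
\]
So $F$ satisfies \eqref{eq:ball} whenever $s^2\ge\frac32\sigma^2$.

\emph{Risk.} Work on the second sample, with $\frac32\sigma^2\le s^2\le8e\sigma^2$. Write
$h=\alpha X_j+\sum_{k\ne i,j}z_kZ_k$, where $Z_k=X_k-\E[X_k\mid X_j]$ and $z_k=w_k-u_k$. Then
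$\|\alpha X_j\|\le\|h\|$. Also $\|Z_k\|^2\le\frac87\omega_k^2$, so \eqref{eq:ball} gives
$\Lambda:=\sum_k|z_k|\|Z_k\|=O(\sigma\sqrt d)$. Since $\hat F$ fits at least as well as $F$,
\[
\|h\|_m^2\le2|\langle h,\xi\rangle_m|\le2\epsilon\sigma(\|h\|+\Lambda).
\]
We pass to $\|h\|$ by Maurey sampling, as in the transfer principle of \cite{Oli}. The form
$h-\alpha X_j$ is a convex combination of the forms $\pm\Lambda Z_k/\|Z_k\|$. Let $g$ be
$\alpha X_j$ plus the average of $T$ independent draws from this combination. It has mean $h$ and
uses at most $T+1$ variables. Taking expectations over the draws,
\[
\tfrac34\|h\|^2\le\tfrac34\E\|g\|^2\le\E\|g\|_m^2\le\|h\|_m^2+\frac{5\Lambda^2}{4T}.
\]
Thus $\|h\|^2=O(\epsilon^2\sigma^2+\epsilon\sigma\Lambda+\Lambda^2/T)=O(\sigma^2\sqrt{dL/m})$. For
large $C$ this also gives $\hat\sigma_i^2\le2\sigma^2$.

\emph{Stopping.} The grid starts below $\sigma^2$. If the loop reaches the first point with
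$s^2\ge8\sigma^2$, it stops there by the previous paragraph. Wherever it stops,
$s^2\ge\min\{2\hat\sigma_i^2,eV\}\ge\frac74\sigma^2$. So the risk bound applies to the output, which
proves (a).

\emph{Thresholding.} In (b), a union bound gives $\|h\|\le\kappa\sigma/8$ and the variance estimate
of (a) at every node. By Fact~\ref{fact:dual}, $|u_k|\sqrt{\Theta_{ii}/\Theta_{kk}}$ is within
$\kappa/8$ of $|\Theta_{ik}|/\sqrt{\Theta_{ii}\Theta_{kk}}$. Moreover,
$\hat\sigma_k^2/\hat\sigma_i^2$ is within a factor $4$ of $\Theta_{ii}/\Theta_{kk}$. The test
statistic is therefore at most $\kappa^2/16$ on non-edges and at least
$49\kappa^2/256>\kappa^2/8$ on edges.
\end{proof}

\section{A difficult example with very few samples}\label{app:example}

This example supports Remark~\ref{rmk:range}. It shows that error
$O(\sigma^2\sqrt{d\log(n)/m})$ is unattainable when $m=\lceil c\log n\rceil$, for any fixed $c>0$.

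\begin{example}
Let $q\to\infty$ and $n=q^3+2$. Split $\{1,\dots,q^3\}$ into $q$ blocks of size $q^2$, and let
$\beta\in\{0,1\}^{q^3}$ mark one uniformly random index in each block, independently. Take
independent $X_0,Z_1,\dots,Z_{q^3}\sim N(0,1)$ and $W\sim N(0,1/m)$. The observed variables are
\[
X_0,\qquad Y=X_0+W,\qquad X_k=X_0+\beta_kW+Z_k\quad(1\le k\le q^3).
\]
For each $\beta$ this is an attractive SDD model on a tree. The target $Y$ has degree $d=q+1$ and
$\sigma^2=1/(m+q)$. Any linear predictor can be written as
$\hat F=\alpha X_0+\sum_ku_k(X_k-X_0)$, and then
\[
\|Y-\hat F\|^2\ge(1-u\cdot\beta)^2/m+\|u\|_2^2 .
\]
For this to be below $1/(4m)$, we need both $u\cdot\beta>1/2$ and $\|u\|_2<1/(2\sqrt m)$.

Let $\pi_k$ be the probability that $\beta_k=1$ given the data. Within each block, $\pi_k$ is
proportional to $e^{\ell_k}$, where $\ell_k=m\langle W,X_k-X_0\rangle_m$. Given $\beta$ and
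$\rho=m\|W\|_m^2$, we have $\ell_k\sim N(\beta_k\rho,\rho)$. So with probability $1-o(1)$, we have
$\rho\le2$ and $|\ell_k|\le2+3\sqrt{\log n}$ for all $k$. In that case
$\max_k\pi_k\le e^{4+6\sqrt{\log n}}/q^2\le1/q$ for large $q$, and hence $\|\pi\|_2\le1$. For such
data, and any $u$ chosen from them with $\|u\|_2<1/(2\sqrt m)$, Markov's inequality gives
\[
\Pr(u\cdot\beta>1/2\mid\text{data})\le2\sum_k|u_k|\pi_k\le1/\sqrt m=o(1).
\]
Consequently, for every estimator there is a $\beta$ for which, with probability $1-o(1)$,
\[
\|F-\hat F\|^2\ge\frac1{4m}-\sigma^2=\Omega(\sigma^2d/\log d),
\]
whereas $\sigma^2\sqrt{d\log(n)/m}=O(\sigma^2\sqrt d)$.
\end{example}

\end{document}
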